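\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Sample Size for Testing Between Two Normal Distributions, to Within One Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit number $n_0$ is given such that the smallest independent sample with which one specified nonsingular normal distribution can be tested against another, with prescribed error probabilities $\alpha,\beta<1/2$, has size $\lceil n_0\rceil$ or $\lceil n_0\rceil+1$. The dimension, the two means, and the two covariance matrices are arbitrary. A related bound for dependent observations, and an application to the generalized $F$ test for a covariance matrix with unknown scale, are given.
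\end{abstract}

\section{Introduction}

Let $f_0$ and $f_1$ be the densities of two distinct nonsingular normal distributions $N_p(\mu_0,\Sigma_0)$ and $N_p(\mu_1,\Sigma_1)$, and fix $\alpha,\beta\in(0,1/2)$. The \textit{minimal sample size} $n^*$ is the least $n$ for which some test of $f_0$ against $f_1$, based on $n$ independent observations, has Type I error at most $\alpha$ and Type II error at most $\beta$. Write $\Pb=1-\Phi$ for the standard normal tail, and define $z_\alpha$ by $\Pb(z_\alpha)=\alpha$. With $d=\mu_1-\mu_0$ and $S_s=s\Sigma_0+(1-s)\Sigma_1$, put
\begin{equation}
D(s)=-\log\int f_0^{1-s}f_1^{s}
=\frac{s(1-s)}{2}\,d'S_s^{-1}d+\frac12\log\frac{|S_s|}{|\Sigma_0|^{s}|\Sigma_1|^{1-s}}
\end{equation}
and
\begin{equation}
n_0=\min_{0<s<1}\frac{(1-s)z_\alpha^2+sz_\beta^2}{2D(s)}. \label{n0}
\end{equation}
If $\Sigma_0=\Sigma_1$, then $n_0=(z_\alpha+z_\beta)^2/(d'\Sigma_0^{-1}d)$ and $n^*=\lceil n_0\rceil$, which is the textbook formula. Otherwise the errors of the best test are tail probabilities of a quadratic form, which may be indefinite and noncentral.

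We will prove (Theorem \ref{main}) that for every such pair of distributions
\begin{equation}
\lceil n_0\rceil\leq n^*\leq\lceil n_0\rceil+1. \label{result}
\end{equation}
Both values occur. There is no restriction on the dimension or on the separation of the distributions, and the sample need not be large. For dependent normal data we give a necessary condition and a sufficient condition which differ only by a term depending on the extreme eigenvalues of $\Sigma_0^{-1}\Sigma_1$. As an application, we obtain the analog of Equation \ref{result} for two centered normal models whose covariance matrices are specified only up to scale.

\section{The Distribution of the Log-Likelihood Ratio}

Dunkl and Ramirez (1999) gave series for the generalized $F$ distribution, that of a weighted sum of chi-square variables divided by an independent one, and used them for power calculations under a misspecified covariance. They pointed out that a disturbed process usually changes in both mean and covariance. Series of this kind evaluate the errors numerically, one design at a time. Formulas for the sample size have come instead from large deviations. The bounds of Chernoff (1952) show that Equation \ref{n0} gives a sufficient sample size if $z_\alpha^2$ and $z_\beta^2$ are replaced by $2\log(1/\alpha)$ and $2\log(1/\beta)$. The resulting exponents are optimal (Hoeffding (1965), Blahut (1974)), but for $\alpha=\beta=0.05$ the replacement multiplies $n_0$ by $2.2$. For general pairs of distributions, Pensia, Jog, and Loh (2024) determined the sample size up to constant factors, and Kazemi, Pensia, and Jog (2025) gave bounds a factor of about four apart for the Bayesian problem. Lungu and Kontoyiannis (2024) gave finite-sample expansions with constants depending on the distributions.

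Exact normal bounds for tail probabilities in terms of the signed root of the likelihood ratio are known for particular families; see Wallace (1959), Alfers and Dinges (1984), and Harremo\"es (2016). We use the same change of variable in the complex plane, as in Lugannani and Rice (1980), together with the path of steepest descent (Rice (1980)). Our description of this path is a special case of the analysis of the ``spine'' by Kwa\'snicki (2019, Section 4), and we include the short argument.

\subsection{The Cumulant Generating Function}

Let $n\geq1$ and $a=n/2$. Denote by $\QQ_n$ the class of nonconstant random variables distributed as
\begin{equation}
Y=c+\sigma Z+\lambda_1\chi^2_n(\delta_1)+\cdots+\lambda_r\chi^2_n(\delta_r).
\end{equation}
Here the terms are independent, $Z$ is standard normal, $r\geq0$, $\sigma\geq0$, the noncentralities are $\delta_i\geq0$, and the nonzero weights $\lambda_i$ may have either sign and need not be distinct. With $\tau_i=1/(2\lambda_i)$,
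\begin{equation}
K(s)=\log Ee^{sY}=cs+\frac{\sigma^2s^2}{2}+\sum_{i=1}^r\left[-a\log\left(1-\frac{s}{\tau_i}\right)+\frac{\delta_i}{2}\frac{s}{\tau_i-s}\right] \label{K}
\end{equation}
on $J$, the largest open interval which contains $0$ and no $\tau_i$. For $x\in J$, let $P_x$ be the tilted law with density $e^{xY-K(x)}$. The function $K(x+s)-K(x)$ again has the form in Equation \ref{K}. Hence $\QQ_n$ is closed under tilting, as well as under nonconstant affine maps.

Let $\ell=\sum_{j=1}^n\log(f_1/f_0)(X_j)$ be the log-likelihood ratio. After an affine transformation, $\mu_0=0$, $\Sigma_0=I$, and $\Sigma_1=\mathrm{diag}(\kappa_1,\ldots,\kappa_p)$. Completing the square in each coordinate with $\kappa_i\neq1$ shows that $\ell\in\QQ_n$ under $f_0$, with
\begin{equation}
\tau_i=\kappa_i/(\kappa_i-1)\notin[0,1]. \label{poles}
\end{equation}
Its cumulant generating function is $-nD(s)$.

From here to the end of Section 3, $Y\in\QQ_n$ has mean zero. Then $K$ tends to $+\infty$ at both ends of $J$. Equation \ref{K} extends $K$ holomorphically to the upper half-plane $\HH$, and continuously to its boundary except at the $\tau_i$. The boundary values satisfy
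\begin{equation}
\im K\geq\pi a\ \text{ to the right of }J,\qquad \im K\leq-\pi a\ \text{ to the left of }J. \label{bdry}
\end{equation}
Let $\nu$ be the measure with density $\sum_i a|t|^{-1}\mathbf{1}\{t/\tau_i>1\}$ and additional masses $\delta_i/2$ at the points $\tau_i$. Then
\begin{equation}
K(s)=s\,g(s),\qquad g(s)=c+\frac{\sigma^2s}{2}+\int\frac{\nu(dt)}{t-s}. \label{pick}
\end{equation}
The function $g$ maps $\HH$ into $\HH$, so $K$ omits $[0,\infty)$ on $\HH$. Thus $\zeta(s)=\sqrt{2s}\sqrt{g(s)}$, with principal roots, maps $\HH$ into $\HH$ and has $\zeta^2=2K$. Since $g$ is increasing on $J$ and $g(0)=0$, the boundary values of $\zeta$ on $J$ are $\sgn(x)\sqrt{2K(x)}$. They map $J$ increasingly onto the real line.

\subsection{An Exact Expression for the Tail Probability}

By Equation \ref{pick},
\[
\frac{\im K(s)}{\im s}=c+\sigma^2\re s+\int\frac{t\,\nu(dt)}{t^2-2t\re s+|s|^2}.
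\]
On the semicircle $|s|=R$, the right side has a positive derivative with respect to $\re s$. Its limit as $s\to R$ is $K'(R)>0$ if $R\in J$, and is $+\infty$ otherwise. Similarly its limit as $s\to-R$ is negative. So each semicircle contains exactly one point where $K$ is real. These points form a smooth curve starting at $0$, on which $K'\neq0$ and $K<0$. Also
\begin{equation}
K(s)=cs+\sigma^2s^2/2-ra\log|s|+O(1)\qquad(|s|\to\infty), \label{large}
\end{equation}
so $|K(s)|\to\infty$. The curve can therefore be parametrized as $\gamma(t)$, $t>0$, with $K(\gamma(t))=-t$ and $\zeta(\gamma(t))=i\sqrt{2t}$.

For a real interval $I$, denote by $\theta_I(s)$ the angle which $I$ subtends at $s\in\HH$. It is a bounded harmonic function, with boundary values $\pi$ inside $I$ and $0$ outside. Put
\[
A(x)=E\,(1-e^{xY})_+ .
\]

\begin{theorem}\label{angle}
With the notation above, for $x\in J$ with $x\leq0$,
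\begin{align}
e^{K(x)}P_x[Y>0]&=\frac1\pi\int_0^\infty e^{-t}\,\theta_{(-\infty,x)}(\gamma(t))\,dt, \label{ang1}\\
A(x)&=\frac1\pi\int_0^\infty e^{-t}\,\theta_{(x,0)}(\gamma(t))\,dt. \label{ang2}
\end{align}
\end{theorem}

\begin{proof}
For $x<0$, Fourier inversion gives
\[
E[e^{xY};Y>0]=\frac1\pi\im\int_0^{i\infty}\frac{e^{K(s)}}{s-x}\,ds .
\]
On $|s|=R$, Equation \ref{large} shows that $\re K$ is a convex function of $\re s$ up to a bounded error. As $R\to\infty$, it tends to $-\infty$ at both ends of the arc joining $iR$ to $\gamma$, and hence uniformly on that arc. We may thus move the path to $\gamma$, where the expression becomes $\pi^{-1}\int_0^\infty e^{-t}\,d\arg(\gamma(t)-x)$. Integration by parts gives Equation \ref{ang1}, and the case $x=0$ follows by dominated convergence. Subtracting Equation \ref{ang1} at $x$ from Equation \ref{ang1} at $0$ gives Equation \ref{ang2}.
\end{proof}

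\section{Bounds for the Error Probabilities}

\subsection{Tests with the Cut-off at the Mean}

Let $G$ and $G'$ be independent gamma variables with shape $a$ and scale $1$, and write
\[
\varphi(y)=y-\log(1+y).
\]
We compare $Y$ with three members $Y^\circ$ of $\QQ_n$, whose tails are given by the normal, $F$, and chi-square distributions. In each case $K^\circ$ maps $\HH$ conformally onto the region shown. This is immediate in the first two cases. The third is the Schwarz--Christoffel map with derivative $as/(1+s)$.
\begin{center}
\begin{tabular}{clll}
 & $Y^\circ$ & $K^\circ(s)$ & $K^\circ(\HH)$\\ \hline
(i) & $Z$ & $s^2/2$ & $\mathbb{C}\setminus[0,\infty)$\\
(ii) & $G-G'$ & $-a\log(1-s^2)$ & $\{|\im w|<\pi a\}\setminus[0,\infty)$\\
(iii) & $a-G$ & $a\varphi(s)$ & $\{\im w>-\pi a\}\setminus[0,\infty)$
\end{tabular}
\end{center}
We will use Lindel\"of's maximum principle (see Ransford (1995, Section 3.6)): a bounded harmonic function on an open subset of $\HH$ is nonnegative if its lower limit is nonnegative at all but finitely many boundary points.

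\begin{theorem}\label{mean}
With the notation above, let $x\in J$ and $k=K(x)/a$. Then
\begin{equation}
e^{ak}\,\Pb\left(\sqrt{nk}\right)\leq\frac12-A(x)\leq e^{ak}\,\Pb\left(\sqrt{(n-\tfrac12)k}\right). \label{Abounds}
\end{equation}
If $q>0$ and $P[Y<-q]>0$, then
\begin{equation}
P[Y<-q]\leq P[G<a-b], \label{gam}
\end{equation}
where $b\in(0,a)$ is defined by $a\varphi(-b/a)=\max_u\,(uq-K(-u))$.
\end{theorem}

\begin{proof}
Let $x\leq0$. For each $Y^\circ$, let $x^\circ\leq0$ solve $K^\circ(x^\circ)=K(x)$. On the open set $U=\{s\in\HH:K(s)\in K^\circ(\HH)\}$ define $\psi=(\zeta^\circ)^{-1}\circ\zeta$. This holomorphic map takes $\gamma(t)$ to $\gamma^\circ(t)$. It extends continuously to $J$, which it maps increasingly onto $J^\circ$, with $\psi(0)=0$ and $\psi(x)=x^\circ$. We apply the maximum principle three times, ignoring the points $0$, $x$, $\tau_i$, and $\infty$. In each application the two angles agree on $J$.

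In case (i), $U=\HH$, and $\theta_{(x,0)}$ vanishes on the rest of the boundary. Hence $\theta_{(x,0)}\leq\theta_{(x^\circ,0)}\circ\psi$, and Equation \ref{ang2} gives $A(x)\leq A^\circ(x^\circ)$.

In case (ii), $U=\{|\im K|<\pi a\}$. By Equation \ref{bdry}, $\im K=\pm\pi a$ on the rest of its boundary. There $\psi$ tends to real points outside $[-1,1]$, so $\theta_{(x^\circ,0)}\circ\psi$ tends to $0$. Hence $\theta_{(x,0)}\geq\theta_{(x^\circ,0)}\circ\psi$, and $A(x)\geq A^\circ(x^\circ)$.

In case (iii), $U=\{\im K>-\pi a\}$. A remaining boundary point either lies to the right of $J$, where $\theta_{(-\infty,x)}=0$, or has $\im K=-\pi a$. In the latter event $\psi$ tends to a point of $(-\infty,-1)$, where $\theta_{(-\infty,x^\circ)}=\pi$. Hence $\theta_{(-\infty,x)}\leq\theta_{(-\infty,x^\circ)}\circ\psi$, and Equation \ref{ang1} gives
\begin{equation}
P_x[Y>0]\leq P_{x^\circ}[a-G>0]=P[G<a(1+x^\circ)]. \label{iii}
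\end{equation}

In cases (i) and (ii), $Y^\circ$ is symmetric, so that $\frac12-A^\circ(x^\circ)=e^{ak}P_{x^\circ}[Y^\circ>0]$. In case (i) the last probability is $\Pb(\sqrt{nk})$. In case (ii) it is $P[V>\sqrt{1-e^{-k}}]$, where $V=(G-G')/(G+G')$ has density proportional to $(1-v^2)^{a-1}$. The variable $\sgn(V)\sqrt{-\log(1-V^2)}$ then has density proportional to
\[
e^{-(n-1/2)w^2/2}\left(\frac{w^2/2}{\sinh(w^2/2)}\right)^{1/2}.
\]
The second factor decreases in $|w|$, so the probability is at most $\Pb(\sqrt{(n-1/2)k})$. This last step is an inequality of Wallace (1959) for Student's distribution. Equation \ref{Abounds} follows for $x\leq0$, and for $x>0$ on replacing $Y$ by $-Y$.

For Equation \ref{gam}, let the maximum which defines $b$ be attained at $u>0$. Under $P_{-u}$ the variable $-(Y+q)$ has mean zero. Tilting it by $-u$ restores the original law, and its cumulant generating function at $-u$ equals $uq-K(-u)$. Apply Equation \ref{iii} to this variable, with $x=-u$ and $x^\circ=-b/a$.
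\end{proof}

\subsection{Tests with the Cut-off at the Median}

Equation \ref{Abounds} controls only a weighted sum of the two errors of a test. To control them separately, we move the cut-off to the median $m$ of $Y$. Denote by
\[
\varepsilon(x)=P_x[xY<xm],\qquad\varepsilon(0)=1/2,
\]
the probability under $P_x$ that $Y$ falls on the wrong side of $m$. For $x\neq0$ we have $e^{K(x)}\varepsilon(x)=\frac12+E[e^{xY}-1;xY<xm]$, and therefore
\begin{equation}
e^{K(x)}\varepsilon(x)=\tfrac12-A(x)+B(x), \label{split}
\end{equation}
where $B(x)=E[\,|e^{xY}-1|;\,Y\text{ lies between }0\text{ and }m\,]$. The upper bound in Equation \ref{Abounds} costs half an observation. We show that $B(x)$ costs at most another half, for every $x$.

\begin{theorem}\label{median}
With the notation above and $n\geq2$, for every $x\in J$,
\begin{equation}
\varepsilon(x)\leq\Pb\left(\sqrt{2(1-1/n)K(x)}\right). \label{medbound}
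\end{equation}
\end{theorem}

\begin{proof}
We may suppose that $x\neq0$ and, by reflection, that $m\leq0$. Put $k=K(x)/a$, and let $y>0$ solve $\varphi(y)=k$. Rescale $Y$ and $x$, keeping $xY$ fixed, so that $|x|=y$. Note that $a\geq1$.

\textit{Step 1: bounds for $K$.} We have
\[
K''(0)=\sigma^2+\sum\frac{a+\delta_i}{\tau_i^2},\qquad K'''(0)=\sum\frac{2a+3\delta_i}{\tau_i^3},
\]
and $2a+3\delta\leq2a^{-1/2}(a+\delta)^{3/2}$. Hence $|K'''|\leq2a^{-1/2}(K'')^{3/2}$ at $0$ and, by tilting, on all of $J$. This is the self-concordance property of Nesterov and Nemirovskii (1994). It says that $(K''/a)^{-1/2}$ has Lipschitz constant $1$.

Let $\Lambda(u)=K(u\sgn x)/a$. Since $\varphi''(u)^{-1/2}=1+u$, the difference $(\Lambda'')^{-1/2}-(\varphi'')^{-1/2}$ is nonincreasing on $[0,y]$. So $\Lambda-\varphi$ is first concave and then convex there, with either part possibly empty. It vanishes at $y$, and vanishes with its derivative at $0$. Therefore
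\begin{equation}
K(u\sgn x)\leq a\varphi(u)\qquad(0\leq u\leq y). \label{same}
\end{equation}
In particular $K''(0)\leq a$, so $K''(u)\leq a(1-|u|)^{-2}$ on $J\cap(-1,1)$. As $K$ is unbounded at the ends of $J$, it follows that $(-1,1)\subset J$ and
\begin{equation}
K(-u)\leq a\varphi(-u)\qquad(0\leq u<1). \label{either}
\end{equation}

\textit{Step 2: the mass between the median and the mean.} Let $0<q<|m|$, and take $b$ as in Theorem \ref{mean}. The median of $G$ exceeds $a-1/3$ (Chen and Rubin (1986)). Since $P[Y<-q]\geq1/2$, Equation \ref{gam} gives $b<1/3$ and
\[
P[m<Y<-q]\leq P[a-\tfrac13<G<a-b].
\]
By Stirling's lower bound for $\Gamma(a)$, the density of $G$ at $a-w$, for $0\leq w\leq1/3$, is at most
\[
(2\pi a)^{-1/2}(1-w/a)^{a-1}e^{w}\leq g_0,\qquad g_0=(2\pi a)^{-1/2}e^{1/(3a)}.
\]
Thus $P[m<Y<-q]\leq g_0(1/3-b)$.

Next we compare $q$ with $b$. Put $\eta=b/a\leq1/3$. For every $u$ we have $uq\leq K(-u)+a\varphi(-\eta)$. Taking $u=\eta$ and using Equation \ref{either},
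\[
\eta q\leq2a\varphi(-\eta)\leq a\eta^2\left(1+\frac{2\eta}{3(1-\eta)}\right)\leq\frac43a\eta^2,
\]
so $q\leq4b/3$. If $x<0$ and $y\geq1/2$, we may instead take $u=\eta/(1-\eta)\leq y$ and use Equation \ref{same}. Then $uq\leq a\varphi(u)+a\varphi(-\eta)=au\eta$, so $q\leq b$.

Set $\omega=1$ if $x<0$ and $y\geq1/2$, and $\omega=4/3$ otherwise. We have shown that $P[m<Y<-q]\leq g_0(1/3-q/\omega)_+$ for all $q>0$. Integrating against the derivative of the increasing function $q\mapsto|e^{-xq}-1|$ gives
\begin{equation}
B(x)\leq g_0I,\qquad I=\int_0^{1/3}|e^{-x\omega w}-1|\,dw. \label{Bbound}
\end{equation}

\textit{Step 3: the value of half an observation.} By convexity of the integrand,
\begin{align*}
e^{ak}\left[\Pb\left(\sqrt{(n-1)k}\right)-\Pb\left(\sqrt{(n-\tfrac12)k}\right)\right]
&=\int_{1/2}^1\frac{\sqrt k\,e^{wk/2}}{2\sqrt{2\pi(n-w)}}\,dw\\
&\geq\frac{\sqrt k\,e^{3k/8}}{4\sqrt{2\pi(n-3/4)}}\\
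&=\frac{g_0\sqrt{2k}\,e^{3k/8}}{8\,e^{1/(3a)}\sqrt{1-3/(8a)}}.
\end{align*}
The factor $e^{1/(3a)}\sqrt{1-3/(8a)}$ decreases for $a\geq1$, and it is less than $9/8$ at $a=1$. Also $\varphi(y)\geq3y^2/(6+4y)$, as is seen by differentiating, so $\sqrt{2k}\geq y/\sqrt{1+2y/3}$. In view of Equations \ref{Abounds}, \ref{split}, and \ref{Bbound}, it remains to prove that
\begin{equation}
I\leq\frac{y\,e^{3k/8}}{9\sqrt{1+2y/3}}. \label{goal}
\end{equation}

\textit{Step 4: the two cases.} Suppose that $\omega=4/3$, and put $t=4yw/3$. If $x>0$, the integrand of $I$ is $1-e^{-t}\leq t$. If $x<0$, then $y<1/2$ and $t\leq2/9$, and the integrand is $e^t-1\leq t/(1-t/2)\leq9t/8$. In either event $I\leq y/12$. Equation \ref{goal} then follows from $\frac{9}{16}+\frac38y\leq e^{3k/4}$. This holds because the tangent to $\varphi$ at $1$ gives $k\geq y/2-1/5$, and so $e^{3k/4}\geq1+\frac34k\geq\frac{17}{20}+\frac38y$.

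Suppose that $\omega=1$. Comparison of power series shows that $(1+2t/3)(e^t-1-t)\leq t^2e^t/2$ for $t\geq0$. With $t=y/3$ and $e^y=(1+y)e^k$,
\[
I=\frac{e^{y/3}-1-y/3}{y}\leq\frac{y\,(1+y)^{1/3}e^{k/3}}{18(1+2y/9)}.
\]
Put $w=1+4y/5$. Two applications of the inequality of the arithmetic and geometric means, with $13>(3/2)^6$, give
\[
(1+y)^{1/3}(1+2y/3)^{1/2}\leq w^{5/6}\leq\frac{5w+13}{9}=2(1+2y/9).
\]
Since $k/3\leq3k/8$, Equation \ref{goal} follows.
\end{proof}

\section{Bounds for the Sample Size}

\subsection{Independent Observations}

We return to the log-likelihood ratio $\ell$ of $n$ observations, with $L(s)=-nD(s)$. Now $P_u$ denotes the tilt of the null law by $e^{u\ell}$, so that $P_0$ and $P_1$ are the two hypotheses. Fix $u\in[0,1]$. Under $P_u$, the variable $Y=\ell-L'(u)$ belongs to $\QQ_n$ and has mean zero. Its tilts by $x_0=-u$ and $x_1=1-u$ are $P_0$ and $P_1$. At these points its cumulant generating function has the values
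\[
R_0(u)=uL'(u)-L(u),\qquad R_1(u)=-(1-u)L'(u)-L(u).
\]
By the convexity of $L$, for $0\leq s\leq1$,
\begin{equation}
(1-s)R_0(u)+sR_1(u)=-L(u)-(s-u)L'(u)\geq nD(s), \label{tangent}
\end{equation}
with equality at $s=u$.

\begin{theorem}\label{main}
Let $f_0$ and $f_1$ be distinct nonsingular normal densities on $\mathbb{R}^p$, let $\alpha,\beta\in(0,1/2)$, and let $n_0$ be given by Equation \ref{n0}. If $n<n_0$, then no test based on $n$ independent observations has errors at most $\alpha$ and $\beta$. If $n\geq n_0+1$, then the likelihood ratio test of size $\alpha$ has Type II error at most $\beta$. Thus $n^*$ is $\lceil n_0\rceil$ or $\lceil n_0\rceil+1$.
\end{theorem}

\begin{proof}
Suppose that some test has errors at most $\alpha$ and $\beta$. The continuous functions $R_0$ and $R_1$ are positive on $[0,1]$ except that $R_0(0)=R_1(1)=0$. So we can choose $u\in(0,1)$ with $R_0/z_\alpha^2=R_1/z_\beta^2$. The measure $e^{R_j}P_j$ has density $e^{x_jY}$ with respect to $P_u$, and $x_0<0<x_1$. Hence, by Equation \ref{Abounds},
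\begin{align*}
e^{R_0}\alpha+e^{R_1}\beta&\geq E_u\min(e^{x_0Y},e^{x_1Y})=1-A(x_0)-A(x_1)\\
&\geq e^{R_0}\Pb\left(\sqrt{2R_0}\right)+e^{R_1}\Pb\left(\sqrt{2R_1}\right).
\end{align*}
At least one of the inequalities $z_\alpha^2\leq2R_0$ and $z_\beta^2\leq2R_1$ must hold, and by the choice of $u$ both do. Equality in Equation \ref{tangent} gives $(1-u)z_\alpha^2+uz_\beta^2\leq2nD(u)$. Therefore $n\geq n_0$.

Now let $n\geq n_0+1$, so that $n\geq2$. Suppose that the test $\{\ell>\ell_0\}$ of size $\alpha$ has Type II error greater than $\beta$. If $P_1[\ell>\ell_0]\geq1/2$, then by continuity there is a $u\in(0,1]$ such that $\ell_0$ is the median of $\ell$ under $P_u$. Otherwise take $u=1$, for which the median lies below $\ell_0$. In either case the test with its cut-off at the median under $P_u$ has errors
\begin{equation}
\varepsilon(x_0)\geq\alpha,\qquad\varepsilon(x_1)>\beta. \label{worse}
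\end{equation}
By Theorem \ref{median}, $z_\alpha^2\geq2(1-1/n)R_0$ and $z_\beta^2>2(1-1/n)R_1$. Equation \ref{tangent} now gives
\[
(1-s)z_\alpha^2+sz_\beta^2>2(n-1)D(s)\qquad(0<s<1).
\]
The minimum in Equation \ref{n0} is attained, because $D(0)=D(1)=0$. So $n_0>n-1$, which is a contradiction.
\end{proof}

The lower bound is exact when $\Sigma_0=\Sigma_1$. In the sufficient condition $n\geq n_0+1$, the constant $1$ cannot be replaced by any number less than $2/3$. To see this, test $N(0,1)$ against $N(0,\kappa)$ with $\kappa<1$. Let $M$ be the lower $\alpha$ point of $\chi_n^2$. The least Type II error with $n$ observations is $P[\chi_n^2>M/\kappa]$. Take $\beta$ to be half of this, so that $n$ observations do not suffice. As $\kappa\to0$ we have $\kappa z_\beta^2\to M$, and the choice $s=\kappa w$ in Equation \ref{n0} gives
\[
\limsup_{\kappa\to0}n_0\leq\frac{z_\alpha^2+wM}{\log(1+w)}\qquad(w>0).
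\]
Let $\alpha\to1/2$ and then $w\to0$. The right side tends to the median of $\chi_n^2$, which is $n-2/3+o(1)$ for large even $n$ (Choi (1994)). In particular, the value $\lceil n_0\rceil+1$ does occur.

\subsection{Dependent Observations}

A record of a Gaussian time series is a single observation of high dimension. By Theorem \ref{main} with $n=1$, the errors $\alpha$ and $\beta$ are attainable from it only if $(1-s)z_\alpha^2+sz_\beta^2\leq2D(s)$ for some $s$. A converse is given by the following result.

\begin{theorem}\label{dep}
There is an absolute constant $C$ with this property. Let $f_0,f_1,\alpha,\beta$ be as in Theorem \ref{main}, and let the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ lie in $[1/\kappa,\kappa]$, with $\kappa>1$. If
\begin{equation}
(1-s)z_\alpha^2+sz_\beta^2+C(\kappa-1-\log\kappa)\leq2D(s) \label{depcond}
\end{equation}
for some $s\in(0,1)$, then the likelihood ratio test of size $\alpha$, based on one observation, has Type II error at most $\beta$.
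\end{theorem}

\begin{proof}
Put $h=\kappa-1$ and $\Delta=C\varphi(h)$. Take $u$ and $Y$ as above, let $x$ be $x_0$ or $x_1$, and write $\xi=\sqrt{2K(x)}$. It is enough to show that
\begin{equation}
\varepsilon(x)\leq\Pb\left(\sqrt{\xi^2-\Delta}\right)\quad\text{whenever }\xi^2>\Delta. \label{depmed}
\end{equation}
Indeed, if the test failed, then Equation \ref{worse} would give $z_\alpha^2\geq2R_0-\Delta$ and $z_\beta^2>2R_1-\Delta$, and Equation \ref{tangent} would contradict Equation \ref{depcond}.

By reflection, let $x<0$. We have $|x|\leq1$, and by Equation \ref{poles} the support of $\nu$ is at distance at least $1/h$ from both $0$ and $x$. Let $v^2=K''(0)$. Equation \ref{pick} with $g(0)=0$ gives
\[
\frac{2K(s)}{s^2}=\sigma^2+2\int\frac{\nu(dt)}{t^2(1-s/t)}.
\]
Thus $2K(s)/(v^2s^2)$ is an average of the numbers $(1-s/t)^{-1}$, where $t=\infty$ is allowed. It follows that $\xi^2\leq v^2(1+h)$, and that $\re(2K(s)/s^2)\geq v^2/2$ for nonreal $s$ with $|s|\leq1/h$.

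We first bound $A(x)$. On the semicircle $|s|=1/h$ we have $|\zeta|\geq T$, where $T^2=v^2/(2h^2)$. On the set $\{s\in\HH:|s|<1/h,\ |\zeta(s)|<T\}$ the maximum principle gives
\[
\theta_{(x,0)}(s)\geq\theta_{(-\xi,0)}(\zeta(s))-\arg(T^2+\xi\zeta(s)),
\]
since the two subtended angles agree on $J$, and the right side vanishes when $|\zeta|=T$. This set contains $\gamma(t)$ when $\sqrt{2t}<T$. For the other values of $t$, the right side at $\gamma(t)$ is not positive. So the inequality holds along all of $\gamma$, where the subtracted term is at most $\xi\sqrt{2t}/T^2$. By Equation \ref{ang2}, applied to $Y$ and to $Z$,
\[
\tfrac12-A(x)\leq e^{\xi^2/2}\,\Pb(\xi)+\xi h^2/v^2.
\]

Next we bound $B(x)$, writing $C_1,C_2,C_3$ for absolute constants. For real $w$ with $|w|\leq1/h$, the same average shows that $\re K(iw)\leq-v^2w^2/4$ and $|K(iw)+v^2w^2/2|\leq v^2h|w|^3/2$. Hence
\[
|e^{K(iw)}-e^{-v^2w^2/2}|\leq\tfrac12v^2h|w|^3e^{-v^2w^2/4}.
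\]
Esseen's smoothing inequality, with cut-off $1/h$, gives $|P[Y\leq q]-\Phi(q/v)|\leq C_1h/v$ for all $q$. A median lies within one standard deviation of the mean, so taking $q=m$ gives $|m|\leq C_2h$. Taking $q=0$ then gives $B(x)\leq C_1(h/v)(e^{C_2h}-1)$.

Inserting these bounds in Equation \ref{split}, and using $\xi\leq v\sqrt{1+h}$, we obtain
\[
\xi e^{\xi^2/2}\left[\varepsilon(x)-\Pb(\xi)\right]\leq C_3h^2e^{C_3h}.
\]
On the other hand,
\[
\xi e^{\xi^2/2}\left[\Pb\left(\sqrt{\xi^2-\Delta}\right)-\Pb(\xi)\right]
=\int_0^\Delta\frac{\xi e^{w/2}\,dw}{2\sqrt{2\pi(\xi^2-w)}}\geq\frac{e^{\Delta/2}-1}{\sqrt{2\pi}}.
\]
Since $\varphi(h)\geq0.3\min(h,h^2)$, the last quantity exceeds $C_3h^2e^{C_3h}$ for all $h>0$ once $C$ is large enough. This proves Equation \ref{depmed}.
\end{proof}

For two stationary series whose spectral densities have a ratio in $[1/\kappa,\kappa]$, the eigenvalue condition holds for records of every length. The gap between the necessary and the sufficient condition then stays fixed as the record grows, whatever the means.

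\section{Applications}

We give an application to hypotheses with an unknown scale, followed by numerical examples.

\subsection{The Generalized $F$ Test}

Let $X_1,\ldots,X_n$ be independent with distribution $N_p(0,\sigma^2\Sigma_j)$ under the hypothesis $H_j$, where $\sigma>0$ is unknown, and the positive definite matrices $\Sigma_0$ and $\Sigma_1$ are not proportional. The most powerful invariant test (see King (1980)) rejects for large values of
\[
W=\frac{\sum_jX_j'\Sigma_0^{-1}X_j}{\sum_jX_j'\Sigma_1^{-1}X_j}.
\]
For example, let $\Sigma_0=I$, and suppose that under $H_1$ the variances of $r<p$ given coordinates are inflated by factors $\kappa_i>1$. This is the variance-shift model for joint outliers. Under $H_0$, the event $W>c$ has the form
\[
\frac{(1-c/\kappa_1)\chi_n^2+\cdots+(1-c/\kappa_r)\chi_n^2}{\chi^2_{n(p-r)}}>c-1,
\]
with independent chi-square variables. This is a generalized $F$ test, in which some weights may be negative.

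Denote by $n_0(c)$ the value of Equation \ref{n0} for the pair $N_p(0,\Sigma_0)$ and $N_p(0,\Sigma_1/c)$, and put $\overline{n}_0=\sup_{c>0}n_0(c)$. This is finite, because $D(1/2)$ is a positive continuous function of $c$ which tends to $\infty$ as $c\to0$ or $c\to\infty$.

\begin{theorem}
With the notation above and $\alpha,\beta\in(0,1/2)$, the least $n$ for which some test of $H_0$ against $H_1$ has errors at most $\alpha$ and $\beta$ for every $\sigma$ is $\lceil\overline{n}_0\rceil$ or $\lceil\overline{n}_0\rceil+1$.
\end{theorem}

\begin{proof}
Such a test serves for each of the simple pairs, so $n\geq\overline{n}_0$ by Theorem \ref{main}. Conversely, let $n\geq\overline{n}_0+1$. Under each hypothesis the distribution of $W$ is continuous and free of $\sigma$. Let $c$ be its upper $\alpha$ point under $H_0$. The region $W>c$ is $\sum_jX_j'(\Sigma_0^{-1}-c\Sigma_1^{-1})X_j>0$, which is the likelihood ratio test of size $\alpha$ for $N_p(0,\Sigma_0)$ against $N_p(0,\Sigma_1/c)$. Since $n\geq n_0(c)+1$, its Type II error is at most $\beta$.
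\end{proof}

\subsection{Examples}

Take $\alpha=\beta=0.05$, so that $n_0=2.70554/\max_s2D(s)$. For $N(0,1)$ against $N(0,\kappa)$ with $\kappa>1$, the exact answer can be read from chi-square tables: it is the least $n$ for which the ratio of the upper to the lower 5\% point of $\chi_n^2$ is at most $\kappa$. For $\kappa=2,3,4$ we find $n_0=45.35$, $18.23$, $11.56$, and the tables give $n^*=46$, $19$, $13$. The last case needs the extra observation.

Dunkl and Ramirez (1999) compared the identity matrix with the $3\times3$ equicorrelated matrix $\Omega_\rho$. For $N_3(0,I)$ against $N_3(0,\Omega_\rho)$, with $w=1-s$,
\[
2D(s)=\log\left[(1+2\rho w)(1-\rho w)^2\right]-w\log\left[(1+2\rho)(1-\rho)^2\right].
\]
Table 1 shows the sample sizes given by Theorem \ref{main}. Each line requires one maximization in a single variable, and no evaluation of the distribution of a quadratic form.

\begin{center}
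\textbf{Table 1. Sample Size for Detecting Equicorrelation}\\[1mm]
\begin{tabular}{|c|r|c|}\hline
$\rho$ & $n_0$ & $n^*$\\ \hline
0.1 & 390.74 & 391 or 392\\
0.3 & 45.86 & 46 or 47\\
0.5 & 15.29 & 16 or 17\\
0.7 & 6.12 & 7 or 8\\
0.9 & 2.02 & 3 or 4\\ \hline
\end{tabular}
\end{center}

In practice one can take $\lceil n_0\rceil+1$ observations. Both error requirements are then met by the likelihood ratio test, and no fixed-sample test can save more than one observation.

\section{Conclusion}

For any two distinct nonsingular normal distributions and any error probabilities below $1/2$, Equation \ref{n0} gives the minimal number of independent observations to within one. This extends the classical formula for a shift of the mean to arbitrary simultaneous changes of mean and covariance. The same accuracy holds for centered models with an unknown scale. For dependent data the corresponding criterion is correct up to a term which depends only on the extreme variance ratio. The least constant $c$ for which $n\geq n_0+c$ is always sufficient lies between $2/3$ and $1$; we have not determined it.

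\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Alfers, D. and Dinges, H. (1984). A normal approximation for beta and gamma tail probabilities. \textit{Z. Wahrsch. Verw. Gebiete} 65, 399--420.

Blahut, R. E. (1974). Hypothesis testing and information theory. \textit{IEEE Trans. Inform. Theory} 20, 405--417.

Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. \textit{Statist. Probab. Lett.} 4, 281--283.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \textit{Ann. Math. Statist.} 23, 493--507.

Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. \textit{Proc. Amer. Math. Soc.} 121, 245--251.

Dunkl, C. F. and Ramirez, D. E. (1999). Computation of the generalized $F$ distribution. arXiv preprint, June 1999.

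Harremo\"es, P. (2016). Bounds on tail probabilities in exponential families. arXiv:1601.05179.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \textit{Ann. Math. Statist.} 36, 369--401.

Kazemi, H., Pensia, A., and Jog, V. (2025). The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686.

King, M. L. (1980). Robust tests for spherical symmetry and their application to least squares regression. \textit{Ann. Statist.} 8, 1265--1271.

Kwa\'snicki, M. (2019). Fluctuation theory for L\'evy processes with completely monotone jumps. \textit{Electron. J. Probab.} 24; arXiv:1811.06617.

Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. \textit{Adv. Appl. Probab.} 12, 475--490.

Lungu, V. and Kontoyiannis, I. (2024). Finite-sample expansions for the optimal error probability in asymmetric binary hypothesis testing. arXiv:2404.09605.

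Nesterov, Y. and Nemirovskii, A. (1994). \textit{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, Philadelphia.

Pensia, A., Jog, V., and Loh, P.-L. (2024). The sample complexity of simple binary hypothesis testing. arXiv:2403.16981.

Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.

Rice, S. O. (1980). Distribution of quadratic forms in normal random variables: evaluation by numerical integration. \textit{SIAM J. Sci. Statist. Comput.} 1, 438--448.

Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. \textit{Ann. Math. Statist.} 30, 1121--1130.

\endgroup

\end{document}
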